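# Dual Splitting for Distributed Resource Allocation with Scalar Decisions: An Exact Network Condition and an $o(1/k^2)$ Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study the dual splitting algorithm DuSPA of Xu, Zhu, Soh and Xie for resource allocation with convex composite costs and one scalar decision per agent, assuming that a primal-dual solution exists. Its squared fixed-point residual is known to be $O(1/k)$ for a fixed, symmetric and positive definite weight matrix. We allow doubly stochastic weights that are non-symmetric and time-varying. If a linear recursion that does not involve the costs is exponentially stable, and the stepsizes obey an explicit bound, then the iterates converge and the *non-ergodic* squared residual is $o(1/k^2)$. No momentum, strong convexity or error bound is used. The stability condition is necessary for our residual bound to hold uniformly in the starting time, and it can be met on every geometrically mixing network by reducing one constant gain. For fixed symmetric weights, we determine the exact range of convergent stepsizes and prove the same rate throughout it. The exponent cannot be raised. With two-dimensional decisions, the algorithm diverges on some convex problem for every fixed, strongly connected, non-symmetric weight matrix and every choice of stepsizes.

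***Index Terms*—** Resource allocation, splitting methods, directed networks, time-varying networks, non-ergodic convergence.

## I. INTRODUCTION

In distributed resource allocation, agents with private costs divide a fixed amount of a resource by exchanging messages with their neighbors. Economic dispatch is the standard example. Capacity limits and piecewise linear tariffs make the costs non-smooth and not strongly convex, and the links may be one-way or intermittent. Xu *et al.* [1] introduced DuSPA for such costs, with one scalar decision per agent. Their main result [1, Th. 5] assumes a fixed, symmetric, positive definite weight matrix $W$ and stepsizes satisfying
$$\gamma\tau<\lambda_{\min}(W)\,(1-\gamma L_f). \tag{1}$$
It gives convergence and a non-ergodic $O(1/k)$ rate for the squared fixed-point residual. Changing topologies were left as an open problem.

On fixed undirected networks, methods of this kind are usually analyzed as averaged fixed-point iterations [2], [3]. The squared residual is then $o(1/k)$, as shown for related distributed algorithms by Nedić *et al.* [4] and Ran *et al.* [5]. To reach $o(1/k^2)$, Pu *et al.* [6] and Nguyen-Trung *et al.* [7] changed the iteration by adding momentum, in the spirit of [8]. Larger stepsizes for related primal-dual methods were obtained in [9], [10]. However, these analyses rely on a fixed symmetric metric, which a directed or changing network does not supply.

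A second line of work treats time-varying directed networks. Gu *et al.* [11] combined push-sum with dual subgradient steps. Aybat and Hamedani [12] obtained an ergodic $O(1/k)$ rate for suboptimality and infeasibility, using a growing number of communication rounds per iteration. Kim and Ahn [13] need only one round and a fixed stepsize, but their $O(1/k)$ dual rate requires strong convexity. These works allow vector decisions and more general coupling than we do. Scalar problems can also be solved by bisection on the price with an inner consensus loop [14]. Our subject is the single-loop iteration of [1].

In this paper, we improve both the hypotheses and the conclusion of [1, Th. 5] in its scalar setting. The contributions are the following.

1) Firstly, for doubly stochastic time-varying weights, we prove convergence and a non-ergodic $o(1/k^2)$ rate under a stability condition on the network and an explicit stepsize bound. The condition is also necessary for the uniform form of the estimate (Theorem 5). We are not aware of an earlier rate of this order for merely convex composite costs on such networks.

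2) Secondly, for fixed symmetric weights on a connected graph, we replace (1) by the necessary and sufficient conditions $\lambda_{\min}(W)>-\frac13$ and $\gamma\tau<(\lambda_{\min}(W)+\frac13)(1-\gamma L_f/2)$. The rate is $o(1/k^2)$ in this whole range (Theorem 6), and hence in every case covered by [1, Th. 5].

3) Thirdly, we show that the exponent is optimal for this algorithm (Theorem 7), and that symmetry of fixed weights cannot be dropped for two-dimensional decisions (Theorem 8).

The proofs use the theory of matrix products. Boundedness of products of finitely many affine contractions was studied by Meshulam [15], and bounded variation of linear products in [16], [17]. Lemma 3 is a version of those results. The main new tool is Lemma 4, a quantitative estimate that is strong enough for a small-gain argument of the type used in [18].

*Notations:* There are $m\ge2$ agents and $\mathcal V=\{1,\dots,m\}$. We write $\mathbf 1$ for the all-ones vector, $n=\mathbf 1/\sqrt m$, $P=nn^T$ and $Q=I-P$. Unmarked norms are Euclidean or spectral, and $\Delta x_{k+1}=x_{k+1}-x_k$. An empty matrix product is the identity.

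## II. PROBLEM, ALGORITHM AND ASSUMPTIONS

### A. Problem Formulation

In economic dispatch, let $z_i\in\mathbb R$ be the generation at bus $i$ minus its load. The problem takes the form
$$\min_{z\in\mathbb R^m}\ \psi(z):=\sum_{i=1}^m f_i(z_i)+g_i(z_i)\quad\text{s.t.}\quad \mathbf 1^Tz=0, \tag{2}$$
where $g_i$ contains the capacity limits and any other non-smooth terms. Put $f=\sum_if_i$ and $g=\sum_ig_i$.

**Assumption 1:** Each $g_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. Each $f_i:\mathbb R\to\mathbb R$ is convex with an $L_f$-Lipschitz derivative.

Let $\mathcal S$ be the set of triples $p^*=(x^*,z^*,z^*)$ satisfying the KKT conditions
$$\mathbf 1^Tz^*=0,\qquad Qx^*=0,\qquad x^*-\nabla f(z^*)\in\partial g(z^*).$$

**Assumption 2:** The set $\mathcal S$ is nonempty.

### B. The Algorithm

Round $k$ of communication uses a weight matrix $W_k$. Its off-diagonal entry $(i,j)$ vanishes unless agent $i$ hears agent $j$ in that round.

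**Assumption 3:** Each $W_k$ is nonnegative, with $W_k\mathbf 1=W_k^T\mathbf 1=\mathbf 1$.

In particular, $\|W_k\|\le1$ and $W_k$ commutes with $P$. Given $\gamma,\tau>0$ and $\beta\in(0,1]$, we consider
$$\begin{aligned}
x_{k+1}&=W_kx_k+\tau(y_k-z_k),\\
y_{k+1}&=y_k-\tfrac{\beta}{\tau}(I-W_{k+1})x_{k+1},\\
z_{k+1}&=\operatorname{prox}_{\gamma g}\big(z_k-\gamma\nabla f(z_k)+\gamma(2x_{k+1}-x_k)\big).
\end{aligned}\tag{3}$$
The initial point is arbitrary subject to $\mathbf 1^Ty_0=0$, which gives $\mathbf 1^Ty_k=0$ for all $k$. The product $W_{k+1}x_{k+1}$ is used twice, so each iteration needs one round. For $\beta=1$ and constant weights, (3) is exactly DuSPA [1, (14)].

With $p_k=(x_k,y_k,z_k)$, we measure progress by
$$r_k:=\|\Delta p_{k+1}\|+\|Qx_k\|+\|y_k-z_k\|.$$
Up to a constant, $r_k^2$ dominates the squared fixed-point residual of [1].

### C. Communication Network Model

If the allocations are frozen, the disagreement in (3) evolves under the linear maps
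$$A_k(a,b)=\big(W_ka+b,\ \ b-\beta(I-W_{k+1})(W_ka+b)\big),\qquad a,b\in\mathbf 1^\perp .$$

**Assumption 4:** There are $c\ge1$ and $\rho\in(0,1)$ such that $\|A_{k-1}\cdots A_j\|\le c\rho^{k-j}$ for all $k\ge j\ge0$. We put $\Gamma=c/(1-\rho)$.

**Lemma 1 (Admissible Networks):** Suppose Assumption 3 holds.

(a) If $\beta=1$ and $W_k\equiv W$, then Assumption 4 holds if and only if every eigenvalue $\lambda$ of $W$ on $\mathbf 1^\perp$ satisfies $|\lambda|^2+2|\lambda||1-\lambda|<1$.

(b) If $\beta=1$ and $\sup_k\|W_k-P\|<1/3$, then Assumption 4 holds.

(c) Let the network be geometrically mixing, i.e., $\|W_{k-1}\cdots W_j-P\|\le c_0\eta^{k-j}$ for all $k\ge j$, with $\eta\in(0,1)$. If $\beta\le(1-\eta)/(4c_0)$, then Assumption 4 holds.

*Proof:* See the Appendix. ∎

**Remark 1:** Geometric mixing holds when the diagonal weights are positive, all positive weights are bounded away from zero, and the union of the graphs over every window of some fixed length is strongly connected [19]. Part (c) covers all such networks with one round per iteration. Part (b) covers them with $\beta=1$ and a fixed number of rounds per iteration. Tuning the ratio of the two consensus gains on digraphs is an idea of [20].

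Joint connectivity alone is not enough when $\beta=1$. If two agents average exactly in every third round and are otherwise disconnected, recursion (19) in the Appendix multiplies their disagreement by $-2$ in each period.

## III. CONVERGENCE RATE ANALYSIS OVER DIRECTED AND TIME-VARYING NETWORKS

In this section, we view (3) as a centralized iteration perturbed by the network, and show that this iteration tolerates the perturbation.

### A. Basic Lemmas

We say that a set $\mathcal M$ of linear maps on a Euclidean space *has gain* $\Lambda$ if every sequence
$$q_{k+1}=M_kq_k+(I-M_k)a_k,\qquad M_k\in\mathcal M,$$
satisfies $\|q_k\|\le\Lambda\max\{\|q_0\|,\|a_0\|,\dots,\|a_{k-1}\|\}$. Lemma 2 turns a gain into a bound on path length. Lemma 3 provides a finite gain, which is used in Section IV. Lemma 4 provides the explicit gain needed for the main result.

**Lemma 2 (Duality):** If $\mathcal M$ has gain $\Lambda$ and $q_{k+1}=M_k^Tq_k+b_k$ with $M_k\in\mathcal M$, then
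$$\sum_{k=0}^K\|\Delta q_{k+1}\|\le\Lambda\|q_0\|+(\Lambda+1)\sum_{k=0}^K\|b_k\|.$$

*Proof:* Choose $\|a_k\|\le1$ with $\langle a_k,(I-M_k^T)q_k\rangle=\|(I-M_k^T)q_k\|$. Define $h_{K+1}=0$ and, backwards in time, $h_k=M_kh_{k+1}+(I-M_k)a_k$. Then $\|h_k\|\le\Lambda$ and
$$\langle h_k,q_k\rangle=\langle h_{k+1},q_{k+1}-b_k\rangle+\|(I-M_k^T)q_k\|.$$
Sum over $k$ and use $\Delta q_{k+1}=b_k-(I-M_k^T)q_k$. ∎

**Lemma 3 (Finite Families, cf. [15], [16]):** Let $M_1,\dots,M_N$ be linear maps on a finite-dimensional Euclidean space such that, for some $\nu>0$,
$$\|M_iq\|^2+\nu\|q-M_iq\|^2\le\|q\|^2\quad\text{for all }q\text{ and }i. \tag{4}$$
Then their convex hull has a finite gain, and so does the convex hull of their transposes.

*Proof:* Inequality (4) is equivalent to $\|I-(1+\nu)(I-M_i)\|\le1$, which is preserved by transposition. It therefore suffices to prove the first claim.

For $J\subseteq\{1,\dots,N\}$, let $F_J$ be the space of vectors fixed by all $M_i$ with $i\in J$, and let $\Pi_J$ be the orthogonal projection onto it. By finite dimensionality, there is $C_0$ such that, for all $q$, $J$ and $i$,
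$$\operatorname{dist}(q,F_{J\cup\{i\}})\le C_0\big(\operatorname{dist}(q,F_J)+\|q-M_iq\|\big).$$

Let $\|a\|\le1$, $q^+=M_iq+(I-M_i)a$ and $d=q-q^+$. Applying (4) to $q-a$ gives
$$\|q^+\|^2+\tfrac\nu2\|d\|^2\le\|q\|^2+\tfrac2\nu .$$
Also, $(I-M_i)q^+=M_id+(I-M_i)a$ has norm at most $\|d\|+2$. Hence there is $C_1$, independent of $R$ and of $\delta\ge0$, such that
$$\|q\|\le R,\ \ \|\Pi_Jq^+\|^2>R^2-\delta\ \Longrightarrow\ \operatorname{dist}(q^+,F_{J\cup\{i\}})^2\le C_1(\delta+1). \tag{5}$$

Set $\delta_0=0$, $\delta_{j+1}=\delta_j+C_1(\delta_j+1)$ and $R^2=\delta_N+1$. The convex set
$$\mathcal K=\{q:\ \|\Pi_Jq\|^2\le R^2-\delta_{|J|}\text{ for all }J\}$$
contains the unit ball and lies in the ball of radius $R$.

Let $q\in\mathcal K$. A nonexpansive linear map and its transpose have the same fixed vectors, so $d\perp F_{\{i\}}$. Thus $q^+$ satisfies every constraint with $i\in J$. If it violated a constraint with $i\notin J$ and $|J|=j$, then (5) would give
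$$\|\Pi_Jq^+\|^2\le\|q^+\|^2\le R^2-\delta_{j+1}+C_1(\delta_j+1)=R^2-\delta_j,$$
a contradiction. So $q^+\in\mathcal K$. Convexity extends this invariance to the convex hull, and scaling shows that $R$ is a gain. ∎

**Lemma 4 (Explicit Gain):** Let $0<\varepsilon\le1/(30m)$. Let $\mathcal M_\varepsilon$ consist of the matrices
$$M=\begin{bmatrix}\Theta(B-2\varepsilon^2P)&\varepsilon\Theta n\\-\varepsilon n^T&1\end{bmatrix},$$
where $\Theta$ and $B$ are diagonal with entries $\theta_i,b_i\in[0,1]$. Then $\mathcal M_\varepsilon$ has gain $\Lambda=30m^{3/2}/\varepsilon$.

*Proof:* We construct an invariant set. For $q=(z,t)\in\mathbb R^m\times\mathbb R$, put $\sigma=n^Tz$, $\pi(q)=t-\varepsilon\sigma$ and
$$\|q\|_\varepsilon^2:=\|z\|^2-2\varepsilon t\sigma+t^2=\pi(q)^2+\|z\|^2-\varepsilon^2\sigma^2. \tag{6}$$
Since $\varepsilon\le1/60$, the norms $\|\cdot\|$ and $\|\cdot\|_\varepsilon$ differ by a factor of at most $1.01$. Moreover, $|\pi(q)|\le\|q\|_\varepsilon$.

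For nonempty $J\subseteq\mathcal V$, let $\bar z_J$ be the mean of $z$ over $J$. Let $\Pi_Jz$ equal $z_i-\bar z_J$ on $J$ and zero elsewhere, and put $V_J(z)=\|\Pi_Jz\|^2$. Because $\Pi_Jz$ has zero sum,
$$\|q\|_\varepsilon^2=V_J(z)+\|q-(\Pi_Jz,0)\|_\varepsilon^2. \tag{7}$$

Set $R=29m^{3/2}/\varepsilon$ and $\delta_j=2R^2/(j(j+1))$, so that $\delta_j\ge R^2/m^2$ for $j\le m$. Let $\mathcal K$ be defined by
$$V_J(z)\le R^2-\delta_{|J|}\ \ (\emptyset\ne J\subseteq\mathcal V),\qquad \pi(q)^2\le R^2-4m,\qquad\|q\|_\varepsilon\le R.$$
This set contains the unit ball of $\|\cdot\|_\varepsilon$, and $1.01^2R\le\Lambda$. By scaling, it suffices to show that $q\in\mathcal K$ and $\|a\|_\varepsilon\le1$ imply
$$q^+=(z^+,t^+):=Mq+(I-M)a\in\mathcal K .$$

*We first derive an energy inequality.* Write $q'=(z',t')=q-a$, $\sigma'=n^Tz'$ and $u=\varepsilon(t'-2\varepsilon\sigma')/\sqrt m$. Then
$$Mq'=(z'',\,t'-\varepsilon\sigma'),\qquad z_i''=\theta_i(b_iz_i'+u),\qquad q^+=Mq'+a.$$
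Let $d=q-q^+=(z'-z'',\varepsilon\sigma')$ and $D=\|d\|_\varepsilon$. Direct expansion gives $\langle d,Mq'\rangle_\varepsilon=\sum_{i\in\mathcal V}(d_i+u)z_i''$. Furthermore,
$$c_i:=(d_i+u)z_i''+\tfrac14d_i^2=\theta_i(1-\theta_i)(b_iz_i'+u)^2+(1-b_i)z_i'z_i''+\tfrac14(z_i'-z_i'')^2\ge0.$$
We have $\sum_{i\in\mathcal V}d_i^2/4\le D^2/3$ and $\|q\|_\varepsilon^2-\|q^+\|_\varepsilon^2=D^2+2\langle d,Mq'+a\rangle_\varepsilon$. Therefore
$$\|q^+\|_\varepsilon^2+\tfrac13(D-3)^2+2\sum_ic_i\le\|q\|_\varepsilon^2+3\le R^2+3. \tag{8}$$

*Next, we check the constraints on $V_J$.* Suppose that $z^+$ violates one, and take a violated $J$ of smallest size $j$. Then $j\ge2$. For $i\in J$, the identity
$$V_J(z^+)-V_{J\setminus\{i\}}(z^+)=\tfrac{j}{j-1}(z_i^+-\bar z_J^+)^2$$
and minimality give
$$(z_i^+-\bar z^+_J)^2>\tfrac{j-1}{j}(\delta_{j-1}-\delta_j)=2\delta_j/j.$$
On the other hand, (7) and (8) give $j(\bar z_J^+)^2\le1.01^2(\delta_j+3)\le1.1\,\delta_j$. With $s_i=\operatorname{sign}(z_i^+-\bar z_J^+)$, it follows that
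$$s_iz_i^+>(\sqrt2-\sqrt{1.1})\sqrt{\delta_j/j}\ge R/(3m^{3/2}).$$
Also, $|a_i|\le1.01$ and $|u|\le1.02\,\varepsilon(R+1)/\sqrt m\le R/(15m^{3/2})$. Hence $s_iz_i''>|u|$.

The formula for $z_i''$ now forces $s_ib_iz_i'>0$ and $s_iz_i''\le s_i(z_i'+u)$. Equivalently, $s_iz_i^+\le s_i(z_i+u)$. Consequently,
$$V_J(z^+)=\langle\Pi_Jz^+,z^+\rangle\le\langle\Pi_Jz^+,z+u\mathbf 1\rangle=\langle\Pi_Jz^+,\Pi_Jz\rangle.$$
So $V_J(z^+)\le V_J(z)$, which contradicts $q\in\mathcal K$.

*We now check the constraint on $\pi$.* Suppose that $\pi(q^+)^2>R^2-4m$. After negating $q$ and $a$ if necessary, $\pi(q^+)>R-2\sqrt m$. By (6) and (8),
$$(1-\varepsilon^2)\|z^+\|^2+\tfrac13(D-3)^2\le4m+3.$$
Thus $\|z^+\|\le2.4\sqrt m$ and $D\le6.2\sqrt m$. Since $q'=q^++d-a$, we obtain $\|z'\|\le10\sqrt m$ and
$$t'-2\varepsilon\sigma'=\pi(q')-\varepsilon\sigma'\ge R-10\sqrt m\ge R/2.$$
Hence $u\ge14m\ge\|z'\|$, and every entry of $z''$ is nonnegative. It follows that
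$$\pi(q^+)-\pi(q)=\pi(Mq')-\pi(q')=-\varepsilon n^Tz''\le0,$$
again contradicting $q\in\mathcal K$.

*It remains to check the norm constraint.* Suppose that $\|q^+\|_\varepsilon>R$. Then (8) gives $D<6$ and $c_i<3/2$. So $\|d\|\le6.06$ and $|d_i+u|\,|z_i''|\le10$ for all $i$.

If $|u|\ge17$, then $|z_i''|\le1$ for all $i$, and $\|z^+\|\le\sqrt m+1.01\le2\sqrt m$. By (6) and the constraint on $\pi$ just proved, $\|q^+\|_\varepsilon\le R$.

If $|u|<17$, then $|t'-2\varepsilon\sigma'|<17\sqrt m/\varepsilon$. The last entry of $d$ gives $|\sigma'|\le6.06/\varepsilon$. Since $q^+=q'+a-d$,
$$\|(n^Tz^+,t^+)\|\le\frac{17\sqrt m+6.06}{\varepsilon}+12.12+7.07\le\frac{22\sqrt m}{\varepsilon}.$$
Using (7) with $J=\mathcal V$, we get $\|q^+\|_\varepsilon^2\le R^2-\delta_m+23^2m/\varepsilon^2\le R^2$.

Both cases are contradictory, so $q^+\in\mathcal K$. ∎

### B. Main Result

**Theorem 5:** Suppose Assumption 3 holds.

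(i) If Assumptions 1, 2 and 4 hold and
$$\gamma L_f\le1,\qquad\gamma\tau\le\frac1{(250\,\Gamma)^2m^3}, \tag{9}$$
then the sequence $\{p_k\}$ generated by (3) converges to a point of $\mathcal S$. For every $p^*\in\mathcal S$,
$$\sum_{k=0}^\infty r_k\le C\|p_0-p^*\|,\qquad r_k^2\le\frac{C^2\|p_0-p^*\|^2}{(k+1)^2},\qquad r_k^2=o\Big(\frac1{k^2}\Big), \tag{10}$$
where $C$ depends only on $m,\gamma,\tau$ and $\Gamma$. More generally, a run started at any time $j$ satisfies
$$r_k\le C\|p_j-p^*\|/(k-j+1),\qquad k\ge j. \tag{11}$$

(ii) Conversely, let $f=0$ and let each $g_i$ be the indicator of $\{0\}$. If, for some $\gamma,\tau,C>0$, (11) holds for all starting times and starting points, then Assumption 4 holds.

*Proof:* (i) Below, $C$ denotes constants depending only on $m,\gamma,\tau,\Gamma$. Put $\varepsilon=\sqrt{\gamma\tau}$ and $\Lambda=30m^{3/2}/\varepsilon$. By (9), Lemma 4 applies and
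$$4\Gamma\varepsilon^2(\Lambda+1)\le124\,\Gamma m^{3/2}\varepsilon\le\tfrac12. \tag{12}$$

*We first separate the average from the disagreement.* Define
$$t_k=\gamma n^Tx_k/\varepsilon,\qquad w_k=\big(Qx_k,\ \tau Q(y_k-z_k)\big),\qquad e_k=\gamma Q(2x_{k+1}-x_k).$$
Since $n^Ty_k=0$, (3) gives
$$\begin{aligned}t_{k+1}&=t_k-\varepsilon n^Tz_k,\qquad z_{k+1}=\operatorname{prox}_{\gamma g}(s_k),\\ s_k&:=z_k-\gamma\nabla f(z_k)+\varepsilon(t_k-2\varepsilon n^Tz_k)n+e_k.\end{aligned}\tag{13}$$
It also gives $w_{k+1}=A_kw_k-(0,\tau Q\Delta z_{k+1})$ and $e_k=\gamma(2W_k-I)Qx_k+2\gamma\tau Q(y_k-z_k)$. Hence, for $k\ge j$,
$$\|e_k\|\le4\gamma\|w_k\|,\qquad\|w_k\|\le c\rho^{k-j}\|w_j\|+\tau\sum_{i=j+1}^kc\rho^{k-i}\|\Delta z_i\|. \tag{14}$$

Let $v_k=(z_k,t_k)$ and $\mu_k=\|\Delta v_{k+1}\|+\|w_k\|$. We have $\|P(y_k-z_k)\|=|\Delta t_{k+1}|/\varepsilon$, so the first two lines of (3) yield $r_k\le C\mu_k$.

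The scalar maps $\operatorname{prox}_{\gamma g_i}$ and $\mathrm{id}-\gamma f_i'$ are nondecreasing and 1-Lipschitz. Their difference quotients therefore lie in $[0,1]$. This is where scalar decisions are used.

*Next, we show that $\mu_k$ is summable.* Let
$$t^*=\gamma n^Tx^*/\varepsilon,\qquad s^*=z^*-\gamma\nabla f(z^*)+\varepsilon t^*n,\qquad q_k=(s_k-s^*,\ t^*-t_{k+1}).$$
Since $z^*=\operatorname{prox}_{\gamma g}(s^*)$, there are diagonal $\Theta_k,B_k$ with entries in $[0,1]$ such that
$$z_{k+1}-z^*=\Theta_k(s_k-s^*),\qquad z_{k+1}-z^*-\gamma\big(\nabla f(z_{k+1})-\nabla f(z^*)\big)=B_k(z_{k+1}-z^*).$$
Substituting in (13) and using $n^Tz^*=0$ gives $q_{k+1}=M_k^Tq_k+(e_{k+1},0)$ with $M_k\in\mathcal M_\varepsilon$.

Put $\ell_K=\sum_{k=0}^K\|\Delta q_{k+1}\|$. The proximal map is nonexpansive, so $\|\Delta v_{k+2}\|\le\|\Delta q_{k+1}\|$. Summing (14), we obtain
$$\sum_{k=0}^{K+1}\|w_k\|\le\Gamma\big(\|w_0\|+\tau\|\Delta v_1\|+\tau\ell_K\big).$$
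Lemma 2, (14) and (12) now give
$$\ell_K\le\Lambda\|q_0\|+C\big(\|w_0\|+\|\Delta v_1\|\big)+\tfrac12\ell_K.$$
Each of $q_0$, $w_0$ and $\Delta v_1$ is a $C$-Lipschitz function of $p_0$ that vanishes at $p^*$. Therefore
$$\sum_{k=0}^\infty\mu_k\le C\|p_0-p^*\|. \tag{15}$$

*We then show that $\mu_k$ is nonincreasing up to a constant factor.* Define the centralized map
$$T(z,t)=\Big(\operatorname{prox}_{\gamma g}\big(z-\gamma\nabla f(z)+\varepsilon(t-2\varepsilon n^Tz)n\big),\ t-\varepsilon n^Tz\Big).$$
By (13), $v_{k+1}=Tv_k+a_k$ with $\|a_k\|\le\|e_k\|$. Taking difference quotients again, $Tv_{k+1}-Tv_k=M_k'\Delta v_{k+1}$ for some $M_k'\in\mathcal M_\varepsilon$. Thus $G_k:=v_k-Tv_k$ satisfies
$$\Delta v_{k+1}=a_k-G_k,\qquad G_{k+1}=M_k'G_k+(I-M_k')a_k.$$

Fix $j\le K$ and let $E=\max_{j\le k\le K}\|e_k\|$. For $j\le k\le K$, Lemma 4 and (14) give
$$\|\Delta v_{k+1}\|\le\Lambda\|G_j\|+(\Lambda+1)E,\qquad\|w_k\|\le\Gamma\big(\|w_j\|+\tau\Lambda\|G_j\|+\tau(\Lambda+1)E\big).$$
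Multiplying the second bound by $4\gamma$ and using (12) yields $E\le C(\|w_j\|+\|G_j\|)+E/2$. Also, $\|G_j\|\le\|\Delta v_{j+1}\|+4\gamma\|w_j\|$. Hence $E\le C\mu_j$, and
$$\mu_K\le C\mu_j\qquad\text{for all }K\ge j. \tag{16}$$

By (15) and (16), $(k+1)\mu_k\le C\|p_0-p^*\|$ and $k\mu_k\le C\sum_{j\ge k/2}\mu_j\to0$. This proves (10). Since $\sum_kr_k<\infty$, the sequence $p_k$ converges. Its limit satisfies $Qx=0$, $y=z$, $\mathbf 1^Tz=0$ and $z=\operatorname{prox}_{\gamma g}(z-\gamma\nabla f(z)+\gamma x)$, so it lies in $\mathcal S$. The assumptions are invariant under time shifts, which gives (11).

(ii) Take $p^*=0$, $z_j=0$ and $x_j,y_j\in\mathbf 1^\perp$. Then $z_k=0$, $(x_k,\tau y_k)=A_{k-1}\cdots A_j(x_j,\tau y_j)$ and $r_k\ge\|x_k\|+\|y_k\|$. By (11),
$$\|A_{k-1}\cdots A_j\|\le C'/(k-j+1)$$
with $C'$ independent of $j$ and $k$. All these products are therefore uniformly bounded, and those of some fixed length have norm at most $1/2$. Assumption 4 follows. ∎

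**Remark 2:** The cost and the mismatch of the last iterate are also controlled. The vector
$$\zeta_k=2x_{k+1}-x_k-\Delta z_{k+1}/\gamma+\nabla f(z_{k+1})-\nabla f(z_k)$$
belongs to $\partial\psi(z_{k+1})$, and $\|Q\zeta_k\|+\|Pz_{k+1}\|=O(r_k)$. By convexity,
$$\langle x^*,Pz_{k+1}\rangle\le\psi(z_{k+1})-\psi(z^*)\le\langle Q\zeta_k,z_{k+1}-z^*\rangle+\langle\zeta_k,Pz_{k+1}\rangle.$$
Thus (10) implies $|\psi(z_k)-\psi(z^*)|+|\mathbf 1^Tz_k|=o(1/k)$.

**Remark 3:** The network perturbation has size $\varepsilon^2$, so the argument needs a gain that is $o(\varepsilon^{-2})$. Lemma 4 provides this, whereas Lemma 3 does not. The numerical constant in (9) has not been optimized.

## IV. EXACT STEPSIZE RANGE OVER UNDIRECTED NETWORKS

In this section, we return to fixed symmetric weights, where restriction (9) can be removed. The factor $3/4$ in the proof comes from the device used in [9], [10].

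**Theorem 6:** Let $\beta=1$ and $W_k\equiv W$, where $W$ is symmetric, satisfies Assumption 3 and has $1$ as a simple eigenvalue. Put $\lambda=\lambda_{\min}(W)$. If
$$\lambda>-\tfrac13\qquad\text{and}\qquad\gamma\tau<\big(\lambda+\tfrac13\big)\big(1-\tfrac12\gamma L_f\big), \tag{17}$$
then, under Assumptions 1 and 2, $\{p_k\}$ converges to a point of $\mathcal S$ and (10) holds with $C$ depending only on $W,\gamma,\tau,L_f$. If (17) fails, there are costs satisfying Assumptions 1 and 2 and an initial point for which $\{p_k\}$ does not converge.

*Proof:* Let $L=I-W$, and let $L^\dagger$ be its inverse on $\mathbf 1^\perp$. The difference $p=(x,y,z)$ of two states, where $y\in\mathbf 1^\perp$, is mapped by (3) to $p^+=M(\Theta,D)p$ given by
$$x^+=Wx+\tau(y-z),\qquad y^+=y-Lx^+/\tau,\qquad z^+=\Theta\big((I-\gamma D)z+\gamma\hat x\big).$$
Here $\hat x=2x^+-x$, and $\Theta$ and $D$ are diagonal with entries in $[0,1]$ and $[0,L_f]$, respectively.

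*We first find a common quadratic Lyapunov function.* Put $\hat y=y-Lx/\tau$ and $h=\hat y-z$, and let $\Delta$ denote the change in one step. Then $\Delta x=\tau h$ and $\Delta\hat y=-L\hat x/\tau$. We also have $\langle(I-\gamma D)z+\gamma\hat x-z^+,z^+\rangle\ge0$ and $-\langle Dz,z^+\rangle\le\frac{L_f}4\|\Delta z\|^2$. These relations give
$$\tau\langle L^\dagger\Delta\hat y,\hat y^+\rangle+\tfrac1\gamma\langle\Delta z,z^+\rangle+\langle\hat x,h^+\rangle\le\tfrac{L_f}4\|\Delta z\|^2.$$
Using $\hat x=x+2\tau h$, we expand
$$2\langle\hat x,h^+\rangle=\Delta\Big(\tfrac1\tau\|x+\tau h\|^2-\tfrac\tau2\|h\|^2\Big)+\tfrac\tau4\|h+h^+\|^2-\tfrac{3\tau}4\|\Delta h\|^2.$$
Define
$$N(\hat y,z)=\tau\langle L^\dagger\hat y,\hat y\rangle+\tfrac1\gamma\|z\|^2,\qquad U(p)=N(\hat y,z)-\tfrac\tau2\|h\|^2+\tfrac1\tau\|x+\tau h\|^2.$$
Then
$$U(p)-U(p^+)\ge N(\Delta\hat y,\Delta z)-\tfrac{L_f}2\|\Delta z\|^2-\tfrac{3\tau}4\|\Delta\hat y-\Delta z\|^2+\tfrac\tau4\|h+h^+\|^2. \tag{18}$$

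Let $a=\tau/(1-\lambda)$ and $b=1/\gamma-L_f/2$. Condition (17) gives $b>0$ and $\frac{3\tau}4(a^{-1}+b^{-1})<1$. Moreover,
$$N(\hat y,z)-\tfrac{L_f}2\|z\|^2\ge a\|\hat y\|^2+b\|z\|^2\ge\frac{\|\hat y-z\|^2}{a^{-1}+b^{-1}}.$$
Hence $U$ is positive definite, and the right side of (18) dominates a positive multiple of $\|\Delta\hat y\|^2+\|\Delta z\|^2+\|h+h^+\|^2$. This sum controls $\|\Delta p\|^2$, because $2\Delta x=\tau(h+h^+-\Delta h)$ and $\Delta y=\Delta\hat y+L\Delta x/\tau$. So all the maps $M(\Theta,D)$ satisfy (4) in the norm $\sqrt U$, with a common $\nu$.

*We now obtain the rate.* The map $M(\Theta,D)$ is affine in each diagonal entry separately. It therefore lies in the convex hull of the $4^m$ maps with extreme entries. We apply Lemmas 3 and 2, in the inner product of $U$, to
$$p_{k+1}-p^*=M(\Theta_k,D_k)(p_k-p^*).$$
This gives $\sum_k\|\Delta p_{k+1}\|\le C\|p_0-p^*\|$. By (18), $U(\Delta p_k)$ is nonincreasing. Finally, $Lx_{k+1}=-\tau\Delta y_{k+1}$ and $\tau(y_k-z_k)=\Delta x_{k+1}+Lx_k$ imply $r_k\le C\|\Delta p_{k+1}\|$. Convergence and (10) follow as in Theorem 5.

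*It remains to prove necessity.* Take $f_i(z)=L_fz^2/2$. Take either $g_i=0$ and $\theta=1$, or $g_i$ equal to the indicator of $\{0\}$ and $\theta=0$. The iteration is then linear. Along an eigenvector of $W$ for $\lambda$, its characteristic polynomial is
$$\chi(\xi)=(\xi^2-2\lambda\xi+\lambda)\big(\xi-\theta(1-\gamma L_f)\big)+\theta\gamma\tau(\xi-1)(2\xi-1).$$
If $\lambda\le-1/3$, then $\theta=0$ gives $\chi(-1)=-(1+3\lambda)\ge0$. If the second inequality in (17) fails, then $\theta=1$ gives $\chi(-1)=6\gamma\tau-(1+3\lambda)(2-\gamma L_f)\ge0$. In either case the monic cubic $\chi$ has a real root $\xi\le-1$. The corresponding trajectory $p_k=\xi^kp_0$ does not converge. ∎

## V. TIGHTNESS OF THE RESULTS

### A. The Exponent of the Rate

**Theorem 7:** Suppose Assumption 3 holds, and fix any $\beta\in(0,1]$ and $\gamma,\tau,\delta>0$. There are costs satisfying Assumptions 1 and 2 and an initial point for which $\|\Delta p_k\|$ is not $O(k^{-1-\delta})$.

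*Proof:* Choose an integer $N\ge2$ with $(N-1)\delta>1$. Let $f=0$ and $g_i(z)=|z|^{1+1/N}/(1+1/N)$. Start from $x_0=\xi_0\mathbf 1$ and $y_0=z_0=0$. Then $x_k=\xi_k\mathbf 1$, $y_k=0$ and $z_k=\zeta_k\mathbf 1$, where
$$\xi_{k+1}=\xi_k-\tau\zeta_k,\qquad\zeta_{k+1}=\operatorname{prox}_{\gamma g_1}\big(\zeta_k+\gamma(\xi_k-2\tau\zeta_k)\big).$$
The only fixed point is the origin, and $0\le\operatorname{prox}_{\gamma g_1}(s)\le(s/\gamma)^N$ for $s\ge0$.

Take $\xi_0>0$ so small that $(4\xi)^N\le\min\{\gamma,1/(2\tau)\}\,\xi$ on $[0,\xi_0]$. Suppose that $0<\xi_k\le\xi_0$ and $0\le\zeta_k\le(4\xi_k)^N$. Then $\xi_k/2\le\xi_{k+1}\le\xi_k$ and $0\le\zeta_{k+1}\le(2\xi_k)^N\le(4\xi_{k+1})^N$. So these bounds hold for all $k$, and the mean value theorem gives
$$\xi_{k+1}^{1-N}-\xi_k^{1-N}\le(N-1)\tau8^N .$$
Hence $\xi_k$ is at least a positive multiple of $(k+1)^{-1/(N-1)}$. If $\|\Delta p_k\|=O(k^{-1-\delta})$, the iterates would converge to the origin with $\xi_k=O(k^{-\delta})$, a contradiction. ∎

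### B. Two-Dimensional Decisions

Iteration (3) is also defined when each agent decides on a vector. The next result shows that Theorem 5 does not extend to that case, however small the stepsizes are.

**Theorem 8:** Let $W_k\equiv W$ satisfy Assumption 3, have a strongly connected graph, and be non-symmetric. For all $\beta\in(0,1]$ and $\gamma,\tau>0$, there are proper closed convex functions $g_i$ on $\mathbb R^2$ such that, with $f=0$, we have $0\in\mathcal S$ and (3) has an exponentially growing trajectory.

*Proof:* The matrix $L=I-W$ is invertible on $\mathbf 1^\perp$, with inverse $L^\dagger$, and $\langle Lv,v\rangle\ge0$ for all $v$. On $\mathbf 1^\perp$, put
$$F_0=I/(\gamma\tau)+L^\dagger/\beta,\qquad G=F_0^{-1}.$$
Then $G$ is non-symmetric and $\langle v,Gv\rangle>0$ for $v\ne0$.

The projections of the coordinate vectors span $\mathbf 1^\perp$. So for some coordinate vector $\mathbf e_l$, the vector $b=Q\mathbf e_l$ satisfies $Gb\ne G^Tb$. These two vectors have the same positive inner product with $b$, so they are linearly independent. Choose $a\in\mathbf 1^\perp$ with $\langle a,Gb\rangle=1$ and $\langle b,Ga\rangle=-1$.

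For small $\alpha>0$, let the domain of $g_i$ be the line of points $u_i(1,\alpha\sqrt m\,a_i)$, $u_i\in\mathbb R$. On these lines, let $g_l=\alpha\tau u_l^2/2$ and $g_i=0$ for $i\ne l$. Then $0\in\mathcal S$ and (3) is linear.

We seek a complex trajectory proportional to $(1+s)^k$, with $s\ne0$ small. Let $J(s)$ be the inverse of $s^2I+(s+\beta(1+s))L$ on $\mathbf 1^\perp$, extended by $J(s)\mathbf 1=0$. It is analytic near $0$, with $J(0)=L^\dagger/\beta$. For each of the two resources, the first two lines of (3) are solved by
$$x=-\tau\big(P/s+sJ(s)\big)z,\qquad y=-\beta(1+s)Lx/(\tau s)\in\mathbf 1^\perp.$$

Put $Y=\alpha\sqrt m\operatorname{diag}(a)$, so that $z^{(1)}=u$, $z^{(2)}=Yu$ and $YPY=\alpha^2aa^T$. The third line of (3) reads
$$s(I+Y^2)u+\alpha\gamma\tau(1+s)\mathbf e_l\mathbf e_l^Tu=\gamma(1+2s)\big(x^{(1)}+Yx^{(2)}\big).$$
Substituting for $x$ and setting $s=\alpha\omega$, we obtain $(P+\alpha^2Z)u=0$, where
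$$Z=\omega^2\Big[\frac{I+Y^2}{\gamma\tau(1+2s)}+J(s)+YJ(s)Y\Big]+\omega\,\frac{1+s}{1+2s}\,\mathbf e_l\mathbf e_l^T+aa^T.$$
Multiplying on the left by $P+\alpha^{-2}Q$ shows that a solution $u\ne0$ exists if and only if
$$\Phi(\omega,\alpha):=\det(P+\alpha^2PZ+QZ)=0.$$

For bounded $\omega$, the function $\Phi$ is analytic near $\alpha=0$. At $\alpha=0$, it equals the determinant of $\omega^2F_0+\omega bb^T+aa^T$ on $\mathbf 1^\perp$. By the determinant formula for a rank-two update, its nonzero zeros are the roots of
$$\big(\omega+\langle b,Gb\rangle\big)\big(\omega^2+\langle a,Ga\rangle\big)+1.$$
Write this cubic as $\omega^3+c_2\omega^2+c_1\omega+c_0$, with roots $\omega_1,\omega_2,\omega_3$. Then
$$(\omega_1+\omega_2)(\omega_1+\omega_3)(\omega_2+\omega_3)=c_0-c_1c_2=1.$$
The product would be nonpositive if all roots had nonpositive real part. So some root has positive real part.

By Hurwitz's theorem, $\Phi(\cdot,\alpha)$ has a zero $\omega$ with $\operatorname{Re}\omega>0$ for all small $\alpha>0$. Then $|1+s|>1$, and the real or imaginary part of the corresponding trajectory grows exponentially. ∎

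## VI. CONCLUSION

For convex resource allocation with scalar decisions, we have shown that DuSPA attains a non-ergodic $o(1/k^2)$ squared residual without acceleration. On fixed undirected networks, this holds for all stepsizes at which the algorithm converges on the whole problem class. On doubly stochastic directed and time-varying networks, it holds for small stepsizes whenever the cost-free recursion is exponentially stable, and that condition is necessary for the uniform estimate.

Our constants depend on the number of agents, and the one in Theorem 6 is not explicit. Their optimal size remains open, as do the exact stepsize range on directed networks and the treatment of weights that are not doubly stochastic.

## APPENDIX: PROOF OF LEMMA 1

Let $(a_{k+1},b_{k+1})=A_k(a_k,b_k)$. The estimates below do not depend on the starting time, which we take to be $0$.

(a) Triangularizing $W$ over $\mathbb C$ shows that the eigenvalues of $A_k\equiv A$ are the roots of the polynomials $\xi^2-2\lambda\xi+\lambda$. By the Schur–Cohn test, both roots of $\xi^2+c_1\xi+c_0$ lie in the open unit disc if and only if $|c_1-c_0\bar c_1|<1-|c_0|^2$. This is the stated condition.

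(b) For $\beta=1$ we have $b_{k+1}=W_{k+1}a_{k+1}-W_ka_k$, and therefore
$$a_{k+2}=2W_{k+1}a_{k+1}-W_ka_k. \tag{19}$$
Thus $\|a_{k+2}\|\le3\sup_i\|W_i-P\|\cdot\max\{\|a_{k+1}\|,\|a_k\|\}$. Both $a_k$ and $b_k$ decay geometrically.

(c) Put $h_k=b_k-\beta a_{k+1}$. Using $W_{k+1}a_{k+1}=a_{k+2}-b_{k+1}$, we find
$$(1+\beta)h_{k+1}=h_k-\beta^2a_{k+2}.$$
Let $S_a,S_b,S_h$ be the sums of $\|a_{k+1}\|,\|b_k\|,\|h_k\|$ over $0\le k\le K$. The mixing bound and the last identity give
$$S_a\le\frac{c_0}{1-\eta}\big(\|a_0\|+S_b\big),\qquad S_h\le\frac2\beta\|h_0\|+\beta S_a.$$
By the bound on $\beta$,
$$S_b\le S_h+\beta S_a\le\frac2\beta\|h_0\|+\frac12\big(\|a_0\|+S_b\big).$$
So there is $C>1$ such that the tails $\Sigma_j=\sum_{k\ge j}\|(a_k,b_k)\|$ satisfy $\Sigma_j\le C\|(a_j,b_j)\|$ for every $j$. Hence $\Sigma_{j+1}\le(1-1/C)\Sigma_j$, and Assumption 4 holds with $c=C$ and $\rho=1-1/C$. ∎
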